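# A Complete and Decidable Logic for Conformant Planning in Finite Deterministic Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-agent epistemic dynamic logic EPDL of Yu, Li and Wang over finite uncertainty maps with deterministic actions. These maps validate planning principles that fail when either restriction is dropped. We give a sound and weakly complete axiomatization, in which one scheme accounts for finiteness. Satisfiability is decidable, and it is 2EXPTIME-complete for two or more actions. An initial uncertainty set of triply exponential size always suffices, and with two actions it is sometimes necessary. The decision procedure extends to alternation-free fixpoints and finitely many observations, where the existence of conditional plans is expressible.

## 1 Introduction

A *conformant plan* is a fixed sequence of actions that achieves a goal from every initial state the agent considers possible. Suppose that a robot wakes up in an unlit corridor of which it has no map. It knows that it can always perform the action $r$, that repeating $r$ can bring it to its dock $g$, and that once docked it stays docked. Does it have a conformant plan? The following corridors all fit the description. Every arrow is an $r$-transition, and every state is considered possible.

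$$
\text{(i)}\ \ s_3\to s_2\to s_1\to g\circlearrowleft\qquad
\text{(ii)}\ \ \cdots\to s_2\to s_1\to g\circlearrowleft\qquad
\text{(iii)}\ \ \circlearrowright s\to g\circlearrowleft
$$

In (i) the plan $rrr$ works. In the infinite corridor (ii) and the slippery corridor (iii), no number of steps is enough. These are the only obstacles. In a finite deterministic corridor each initial state needs a definite number of steps, and the largest of these numbers works for all. Thus

$$K[r^*]\big(\langle r\rangle\top\wedge(g\to[r]g)\big)\wedge K\langle r^*\rangle g\ \to\ \langle r^*\rangle Kg \tag{1}$$

holds in all finite deterministic domains, and both restrictions are needed.

Formula (1) belongs to the logic EPDL, which Yu, Li and Wang [14] introduced for conformant planning, building on [13]. They axiomatized its basic fragment, reduced plan existence to model checking, and left the axiomatization of the full language open. The model checking approach is developed further in [8].

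Model checking concerns one given domain. A principle such as (1) guarantees a plan in all domains of a certain kind, whatever their size. Much of conformant planning takes place in finite domains with deterministic actions (see, e.g., [10]). We ask which principles hold there, and whether they can be recognized mechanically.

Without knowledge, finiteness makes no difference, since deterministic PDL has the finite model property [1]. Completeness and decidability results for perfect recall [4] and for combinations of PDL with S5 [11] allow infinitely many runs. Formula (1) shows why the usual model constructions cannot be reused: filtration loses determinism, and unravelling loses finiteness. The closest logical result that we know is the decidability of monodic fragments of first-order linear temporal logic over finite domains [6]. It corresponds to having a single action. With two actions, one finite stock of initial states must serve all branches of an infinite tree.

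Our results are the following.

- EPDL has a sound and weakly complete axiomatization over finite deterministic maps. Finiteness is captured by one scheme, which says that a part of the agent's uncertainty cannot shrink forever.
- Satisfiability over these maps is in 2EXPTIME, and it is 2EXPTIME-hard with two actions.
- Every formula satisfiable over these maps has such a model with at most triply exponentially many initial states. With two actions, triply exponentially many can be necessary.
- The 2EXPTIME bound extends to the alternation-free epistemic μ-calculus over these maps, and hence to reasoning about conditional plans with finitely many observations. It also holds for one-variable first-order PDL over finite constant domains.

The decision procedure can be faster than writing down a model because it never counts initial states. It treats them as anonymous tokens and checks that no set of tokens is drained forever. This combinatorial idea is due to Bertrand, Dewaskar, Genest, Gimbert and Godbole [2], who used it for population control. Section 3.1 adapts their arguments, with proofs. Two further things are needed here. Every individual token must fulfil its own eventualities, and the failure of the construction must be turned into a formal proof.

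Section 2 presents the logic and its axioms, and Section 3 proves completeness. Section 4 treats complexity and the extensions. Section 5 concludes.

## 2 Basic framework

### 2.1 Epistemic PDL over deterministic maps

We recall the framework of [14]. Fix a finite nonempty set $\mathtt A$ of actions and a countable set $\mathtt P$ of letters.

**Definition 2.1 (EPDL).** For $p\in\mathtt P$ and $a\in\mathtt A$:

$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi\mid K\varphi,\qquad \pi::=a\mid{?\varphi}\mid\pi;\pi\mid\pi+\pi\mid\pi^*.$$

The duals of $\langle\pi\rangle$ and $K$ are $[\pi]$ and $\hat K$. We also put

$$\langle\!\langle\pi\rangle\!\rangle\varphi:=\hat K\langle\pi\rangle\varphi,\qquad \Box\varphi:=K[(\textstyle\sum_{a\in\mathtt A}a)^*]\varphi .$$

A program $\pi$ is a regular expression whose symbols are actions and tests. Its language is $\mathcal L(\pi)$. A formula is *subjective* if it is a Boolean combination of $\top$ and formulas $K\psi$. A program is *subjective* if all its test symbols test subjective formulas.

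**Definition 2.2 (Uncertainty map).** An uncertainty map $\mathcal M=\langle S,\{R_a\}_{a\in\mathtt A},V,U\rangle$ is a Kripke model with a nonempty *uncertainty set* $U\subseteq S$. It is *finite* if $S$ is finite, and *deterministic* if every $R_a$ is a partial function. For a word $w$ of actions, $U|^w$ is the set of states reached from $U$ along $w$, and $\mathcal M|^w$ is $\mathcal M$ with $U|^w$ in place of $U$. A *pointed map* is a pair $(\mathcal M,s)$ with $s\in U$.

**Definition 2.3 (Semantics).** Letters and Boolean connectives are read as usual. An action $a$ leads from $(\mathcal M,s)$ to $(\mathcal M|^a,s')$ if $sR_as'$. A test $?\psi$ leads from a pointed map to itself if $\psi$ holds there. Then:

- $\mathcal M,s\vDash K\varphi$ iff $\mathcal M,u\vDash\varphi$ for all $u\in U$.
- $\mathcal M,s\vDash\langle\pi\rangle\varphi$ iff some sequence in $\mathcal L(\pi)$ leads from $(\mathcal M,s)$ to a pointed map satisfying $\varphi$.

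Thus $\Box\varphi$ says that $\varphi$ holds at every $(\mathcal M|^w,u)$ with $u\in U|^w$. The truth of a subjective formula does not depend on the designated state. By [14, Theorem 3.1], a conformant plan for $\varphi$ exists exactly when $\langle(\sum_a(?K\langle a\rangle\top;a))^*\rangle K\varphi$ holds.

### 2.2 Axiomatization

The system $\mathbb{FD}$ has the rules of modus ponens and necessitation for $K$ and each $[\pi]$. Its axioms are the propositional tautologies, the S5 schemes for $K$, the standard schemes of PDL with tests [5, Chapter 7] (including $\langle\pi\rangle\varphi\leftrightarrow\neg[\pi]\neg\varphi$), and the following.

| Name | Scheme |
|---|---|
| PR | $K[a]\varphi\to[a]K\varphi$ |
| NM | $\langle a\rangle K\varphi\to K[a]\varphi$ |
| DET | $\langle a\rangle\varphi\to[a]\varphi$ |
| FIN | $\Box\big(\varphi\to K(\langle\pi\rangle\psi\to\psi)\wedge\neg K(\psi\to\langle\pi\rangle\psi)\wedge\langle\!\langle\pi\rangle\!\rangle\varphi\big)\to\neg\varphi$, for subjective $\pi$ |

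PR and NM are the perfect recall and no miracles axioms of [14]. FIN is a principle of infinite descent. Its antecedent says that, whenever $\varphi$ holds, the states from which $\pi$ can reach $\psi$ form a proper part of the $\psi$-states, and $\pi$ can restore $\varphi$.

**Theorem 2.1.** An EPDL formula is provable in $\mathbb{FD}$ iff it is valid on finite deterministic maps.

We prove soundness now, for a slightly larger class.

**Lemma 2.1.** $\mathbb{FD}$ is sound on deterministic maps with a finite uncertainty set.

*Proof.* This class is closed under updates, so the rules preserve validity. The S5 and PDL schemes and DET are immediate. PR holds because every state of $U|^a$ has an $a$-predecessor in $U$. NM holds because $U|^a$ does not depend on the designated state.

Suppose that the antecedent of FIN and $\varphi$ both hold at $(\mathcal M,s)$. Among the pointed maps $(\mathcal M|^w,u)$ satisfying $\varphi$, choose one whose uncertainty set $U'$ has the fewest states satisfying $\psi$. Since $\langle\!\langle\pi\rangle\!\rangle\varphi$ holds there, some sequence in $\mathcal L(\pi)$, with action word $z$, leads from a state of $U'$ to $\varphi$.

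The tests in this sequence are subjective. Hence every state of $U'$ at which $z$ is executable can perform the whole sequence. So every $\psi$-state of $U'|^z$ is the $z$-image of a $\langle\pi\rangle\psi$-state of $U'$. These states form a proper subset of the $\psi$-states of $U'$, and $z$ acts as a partial function. Thus $U'|^z$ has fewer $\psi$-states than $U'$, a contradiction. ∎

We often use *PDL reasoning*, in the following sense. Read outermost $K$-subformulas as letters. If $\varphi$ holds everywhere in every Kripke model in which finitely many given theorems hold everywhere, then $\vdash\varphi$. This follows from the completeness of PDL [5], applied to $[(\sum_a a)^*]\theta\to\varphi$, where $\theta$ is the conjunction of those theorems.

**Lemma 2.2.** If $\pi$ is subjective, then $\vdash\langle\!\langle\pi\rangle\!\rangle\langle\!\langle\pi'\rangle\!\rangle\varphi\leftrightarrow\langle\!\langle\pi;\pi'\rangle\!\rangle\varphi$.

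*Proof.* By S5 it suffices to prove $\vdash\langle\pi\rangle\hat K\theta\to\hat K\langle\pi\rangle\theta$ for all $\theta$. We use induction on $\pi$. For actions this is PR, and for subjective tests it follows from S5. Composition and choice are immediate. For $\pi^*$, put $\zeta=\hat K\langle\pi^*\rangle\theta$. Then $\vdash\hat K\theta\to\zeta$, and the induction hypothesis gives $\vdash\langle\pi\rangle\zeta\to\zeta$. Hence $\vdash\langle\pi^*\rangle\hat K\theta\to\zeta$. ∎

## 3 Completeness via a game

With each formula we associate a finite game between Builder and Challenger. A winning strategy for Builder yields a finite deterministic model. One for Challenger yields a refutation.

### 3.1 Flows of tokens

The notions and arguments of this subsection are adapted from [2].

Fix a finite set $Q$. A *transfer graph* from $\Gamma$ to $\Gamma'$, both nonempty subsets of $Q$, is a relation with domain $\Gamma$ and range $\Gamma'$. A *flow* is a finite or infinite sequence $G_0,G_1,\dots$, where $G_n$ is a transfer graph from $\Gamma_n$ to $\Gamma_{n+1}$. We view it as a layered directed graph.

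**Definition 3.1.** An *accumulator* is a sequence of sets $T_n\subseteq\Gamma_n$, defined from some time on, with $G_n(T_n)\subseteq T_{n+1}$. It has an *entry* at time $n$ if some $(t,t')\in G_n$ has $t\notin T_n$ and $t'\in T_{n+1}$. The *cone* of $t\in\Gamma_n$ is the accumulator formed by $t$ and its descendants.

A token moving along a flow cannot leave an accumulator. So if finitely many tokens together use every edge of a flow, every accumulator has finitely many entries.

A deterministic parity automaton, the *tracking automaton*, recognizes this last property. For $b\le n$, say that the relation $H=G_b\cdots G_{n-1}$ is *born at* $b$. For $b=n$ it is the identity on $\Gamma_n$. It *separates* two elements of $\Gamma_n$ if some set $H(q)$ contains exactly one of them, that is, if they have different sets of ancestors at time $b$. A relation born later separates every pair that an earlier one does.

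The state of the automaton is a list $(H_1,\dots,H_m)$ of such relations in order of birth, initially $(\mathrm{id})$. On reading $G$, it forms $(H_1G,\dots,H_mG,\mathrm{id})$. It then simultaneously deletes all members, other than the first, that separate the same pairs as their predecessor. The survivors induce strictly finer and finer partitions. So $m\le|Q|$, and there are $2^{O(|Q|^3)}$ states.

Two kinds of events can occur in a step:

- $\mathrm{del}(j)$: the $j$-th member is deleted.
- $\mathrm{ent}(j,q)$, for $j\le m$: some $(t,t')\in G$ has $t\notin H_j(q)$ and $t'\in(H_jG)(q)$.

Give the events distinct increasing numbers in the order $\mathrm{del}(1),\mathrm{ent}(1,\cdot),\mathrm{del}(2),\mathrm{ent}(2,\cdot),\dots$, with deletions even and entries odd. The *priority* of a step is the number of its least event, or a larger even number if no event occurs. There are $O(|Q|^2)$ priorities. An infinite flow is *accepted* if the least priority occurring infinitely often is even.

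**Lemma 3.1.** An infinite flow is accepted iff every accumulator has finitely many entries.

*Proof.* If the least recurring event is $\mathrm{ent}(j,q)$, then eventually the first $j$ members are never deleted. The cone $H_j(q)$ then has infinitely many entries.

Conversely, suppose the flow is accepted. The list has bounded length, so deletions recur. Let $r+1\ge2$ be the least index deleted infinitely often. From some time $n_0$ on, the first $r$ members persist and, by acceptance, their cones have no entries.

Let $C$ be any cone. Choose a time $n>n_0$ at which a member born no earlier than $C$ has just been deleted from index $r+1$. That member separates each element of $C_n$ from each element of $\Gamma_n\setminus C_n$. Hence so does $H_r$.

Suppose $C$ has an entry $(t,t')$ at or after time $n$. Then $t'$ descends both from some $x\in C_n$ and, through $t$, from some $x'\in\Gamma_n\setminus C_n$. Some cone of $H_r$ contains exactly one of $x,x'$, and therefore contains $t'$. The path from the other element to $t'$ enters this cone, which is impossible. So every cone has finitely many entries.

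Finally, suppose an accumulator $T$ has infinitely many entries. Choose entries $(t_1,t_1'),(t_2,t_2'),\dots$ one after another, each later than all entries of the cones of the earlier $t_i'$. These cones lie inside $T$, while the new $t_j$ lies outside $T$. So the cone of $t_j'$ never meets them. Cones never become empty, and we obtain more than $|Q|$ disjoint nonempty subsets of some $\Gamma_n$, a contradiction. ∎

**Lemma 3.2.** Consider a finite rooted graph with $M$ vertices. Let each vertex $v$ carry a set $\Gamma_v$, and each edge $v\to v'$ a transfer graph from $\Gamma_v$ to $\Gamma_{v'}$. Suppose every infinite path from the root gives an accepted flow. Put

$$B=M2^{|Q|},\qquad N=|Q|(2|Q|)^B,$$

and place $N$ tokens on each element of the root's set. Along any path, divide the tokens on each element as evenly as possible among its outgoing edges in the transfer graph. Then every element always carries at least $|Q|$ tokens. In particular, every edge of the flow is used.

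*Proof.* Along a finite path from the root, an accumulator has entries at no more than $B$ times. Otherwise two of these times have the same vertex and the same set $T_n$. Repeating the segment between them forever would contradict Lemma 3.1.

We now use induction on time. Fix $t\in\Gamma_n$, and let $X_i$ be its set of ancestors at time $i\le n$. The complements $\Gamma_i\setminus X_i$ form an accumulator. If it has no entry at time $i$, all tokens on $X_i$ move to $X_{i+1}$. In any case, each element of $X_i$ has an edge into $X_{i+1}$. If that element carries $c\ge|Q|$ tokens, the edge receives at least $\lfloor c/|Q|\rfloor\ge c/(2|Q|)$ of them. So $t$ receives at least $N/(2|Q|)^B=|Q|$ tokens. ∎

### 3.2 The satisfiability game

Fix a formula $\varphi_0$. Its subformulas include those inside tests. For each subformula $\langle\pi\rangle\theta$, fix a nondeterministic automaton for $\mathcal L(\pi)$ with $O(|\pi|)$ states and no empty moves. For each state $q$, let $\pi_q$ be a program describing the words accepted from $q$, taking $\pi$ itself for the initial state. Here and below, $?\bot$ describes the empty language and $?\top$ the empty word.

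These automaton states are called *tasks*. We identify a task with its formula $\langle\pi_q\rangle\theta$, and call $\theta$ its *goal*. Let $\Phi$ consist of the subformulas of $\varphi_0$, the tasks $d$, and the formulas $\langle a\rangle d$ and $\langle a\rangle\top$ for $a\in\mathtt A$. It has polynomially many members. An algorithm need not write the programs $\pi_q$ out.

For $t\subseteq\Phi$, write $d\Rightarrow_t d_1$ if the automaton passes from $d$ to $d_1$ by zero or more tests whose formulas lie in $t$. A task $d$ *ends at* $t$ if its goal lies in $t$ and $d\Rightarrow_t d_1$ for a final state $d_1$. It *continues at $t$ by $a$ to $d'$* if $d\Rightarrow_t d_1$ for some $d_1$ with an $a$-transition to $d'$.

**Definition 3.2.** An *atom* is a set $t\subseteq\Phi$ such that:

1. $t$ respects $\top$, $\neg$ and $\wedge$ on the subformulas of $\varphi_0$.
2. A task lies in $t$ iff it ends at $t$, or continues at $t$ by some $a$ to some $d'$ with $\langle a\rangle d'\in t$.
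3. If $\langle a\rangle d\in t$, then $\langle a\rangle\top\in t$.

Let $Q$ consist of the atoms and an extra element $\dagger$. It represents initial states that have been discarded because an action was not executable.

**Definition 3.3.** A *support* is a set $\Gamma\subseteq Q$ containing $\dagger$ and at least one atom, with the following property. For every subformula $K\theta$ and atom $t\in\Gamma$, we have $K\theta\in t$ iff $\theta$ lies in all atoms of $\Gamma$. An action $a$ is *available* at $\Gamma$ if some atom of $\Gamma$ contains $\langle a\rangle\top$.

An *$a$-graph* is a transfer graph between supports all of whose edges $(t,t')$ satisfy the following.

- If $t=\dagger$ or $\langle a\rangle\top\notin t$, then $t'=\dagger$.
- Otherwise $t'$ is an atom, and for every task $d$ we have $\langle a\rangle d\in t$ iff $d\in t'$.

Eventualities are handled one at a time by a focus, as in the games of Lange and Stirling [7].

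**Definition 3.4 (The game).** A position is a support $\Gamma$, possibly with a *focus* $(t,d)$, where $d$ is a task and $d\in t\in\Gamma$. A position without a focus is *idle*. Builder first chooses an idle position with an atom containing $\varphi_0$. Each round then has four steps.

1. If the position is idle, Challenger may choose a focus.
2. Suppose there is a focus $(t,d)$. If $d$ ends at $t$, the focus is dropped. Otherwise Builder announces $(b,d')$ such that $d$ continues at $t$ by $b$ to $d'$ and $\langle b\rangle d'\in t$.
3. Challenger chooses an available action $a$.
4. Builder chooses an $a$-graph $G$ from $\Gamma$ to a support $\Gamma'$. If he announced $(b,d')$ with $b=a$, he also chooses $t'$ with $(t,t')\in G$, and the next position is $\Gamma'$ with focus $(t',d')$. Otherwise it is the idle position $\Gamma'$.

A player who cannot move loses. Builder wins an infinite play if idle positions occur infinitely often and its flow is accepted.

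Add to each position the state of the tracking automaton and the least priority since the previous idle position. Output this priority at idle positions, and a larger odd number everywhere else. The result is a parity game with doubly exponentially many vertices and exponentially many priorities.

Parity games are positionally determined, and one with $V$ vertices and $P$ priorities can be solved in time $V^{O(P)}$ [3]. This gives the following.

**Proposition 3.1.** The winner can be computed in time doubly exponential in a polynomial of $|\varphi_0|+|\mathtt A|$. The winner has a finite-state winning strategy whose size obeys such a bound.

The *graph* of such a strategy has as vertices the extended positions that can occur at the start of a round when the strategy is followed. Its edges are the possible completed rounds.

### 3.3 From Builder's strategies to models

**Proposition 3.2.** If Builder wins, then $\varphi_0$ has a finite deterministic model with $|U|\le|Q|N$. Here $N$ is given by Lemma 3.2 for the graph of his strategy.

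*Proof.* Place $N$ tokens on each element of the initial support and move them as in Lemma 3.2. A focus will be carried by one token. Every edge receives a token, so we can send this token along the edge $(t,t')$ chosen in step 4.

We make Challenger's choices in step 1 by means of a queue. For each atom $t$ and each task $d\in t$ that does not end at $t$, fix a *default* continuation $(a,d')$ with $\langle a\rangle d'\in t$. At the start of a round, the queue lists once each pair $(i,d)$ such that token $i$ is on an atom containing the task $d$.

At an idle position, the first pair $(i,d)$, if there is one, is removed. The atom of $i$ and the task $d$ become the focus, carried by $i$. When action $a$ is played, each remaining pair $(i,d)$ whose default is $(a,d')$ becomes $(i,d')$, and the other pairs are dropped. Only the first copy of a repeated pair is kept. All missing pairs are then appended.

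A *configuration* consists of a vertex of the strategy graph, the placement of the tokens, the carrier of the focus, and the queue. Fix all remaining choices as functions of the configuration and the action. Each configuration $c$ then has a unique successor $c\cdot a$ for each available $a$. Only finitely many configurations are reachable from the initial one, $c_0$.

The states of the model are the pairs $(c,i)$, where $c$ is reachable and $i$ is *alive* in $c$, that is, not on $\dagger$. The valuation is read from the atom of $i$. There is an $a$-transition from $(c,i)$ to $(c\cdot a,i)$ whenever the latter is a state. Let $U$ consist of the states $(c_0,i)$. This map is finite and deterministic. Each nonempty $U|^w$ consists of all states $(c_0\cdot w,i)$.

Call $d$ *fulfilled* at a state if there are a path $t_0\xrightarrow{a_1}\cdots\xrightarrow{a_m}t_m$ from that state, displayed by its atoms, and tasks $d=d_0,\dots,d_m$ such that each $d_l$ with $l<m$ continues at $t_l$ by $a_{l+1}$ to $d_{l+1}$, and $d_m$ ends at $t_m$.

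**Claim.** A task lies in the atom of a state iff it is fulfilled there.

A fulfilled task lies in the atom, by backward induction along the path, using Definitions 3.2 and 3.3.

For the converse, first suppose that the task becomes the focus. Let Challenger always play the announced action, which is available. The focus cannot last forever, since Builder wins. So it ends, and the task is fulfilled.

For an arbitrary task, follow its default continuations. Suppose that it neither ends nor becomes the focus. We then obtain an infinite play, which has infinitely many idle positions. The place of the pair in the queue never increases, and it decreases after each idle position. This is impossible, and the claim follows.

By induction on the subformulas $\theta$ of $\varphi_0$, we now have $\mathcal M|^w,(c_0\cdot w,i)\vDash\theta$ iff $\theta$ lies in the atom of that state. For $K$, use Definition 3.3 and the fact that the occupied atoms are exactly those of the current support. For $\langle\pi\rangle$, use the claim and the induction hypothesis for the tests and the goal. Some initial atom contains $\varphi_0$, so $\varphi_0$ is satisfied. ∎

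### 3.4 From Challenger's strategies to proofs

For an atom $t$, let $\chi_t$ be the conjunction of the members of $t$ and the negations of the other members of $\Phi$. For atoms $t,t'$, put $\delta_a(t,t')=\chi_t\wedge\langle a\rangle\chi_{t'}$ and $\delta_a(t,\dagger)=\chi_t\wedge[a]\bot$. For a finite set $\Delta$ of formulas, let $\nabla\Delta=K\bigvee\Delta\wedge\bigwedge_{\delta\in\Delta}\hat K\delta$. Supports and $a$-graphs are described by the subjective formulas

$$\chi_\Gamma=\nabla\{\chi_t:t\in\Gamma,\ t\ne\dagger\},\qquad \gamma_{a,G}=\nabla\{\delta_a(t,t'):(t,t')\in G,\ t\neq\dagger\}.$$

We derive one-step facts about these formulas using maximal consistent sets $s$. Let $R_a$ be the canonical relation, which is a partial function by DET. Let $U_s$ consist of the maximal consistent sets with the same $K$-formulas as $s$. The usual existence lemmas for $\langle a\rangle$ and $\hat K$ hold. Moreover,

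$$sR_as'\quad\text{implies}\quad R_a(U_s)=U_{s'}. \tag{2}$$

This is [14, Claim 2.1]. Its proof uses only normality, S5, PR and NM, so it applies to $\mathbb{FD}$.

By PDL reasoning, each $s\cap\Phi$ is an atom. Hence $\Gamma(s)=\{s'\cap\Phi:s'\in U_s\}\cup\{\dagger\}$ is a support. Let $G_a(s)$ contain $(\dagger,\dagger)$ and, for each $s'\in U_s$, the pair formed by its atom and the atom of its $a$-successor, or $\dagger$ if it has none. If $a$ is available at $\Gamma(s)$, then $G_a(s)$ is an $a$-graph by (2). By the existence lemmas, $\chi_\Gamma\in s$ iff $\Gamma(s)=\Gamma$, and $\gamma_{a,G}\in s$ iff $G_a(s)=G$.

Now fix a finite-state winning strategy for Challenger and consider its graph. Write $\chi_v$ for $\chi_{\Gamma_v}$, where $\Gamma_v$ is the support of the vertex $v$. To an edge $f$ with action $a$ and transfer graph $G$, assign the program $\sigma_f={?\gamma_{a,G}};a$.

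A regular set $L$ of paths becomes a subjective program when we substitute $\sigma_f$ for $f$ in a regular expression for $L$. We write $L$ for this program too. By PDL reasoning and Lemma 2.2, the operators $\langle\!\langle L\rangle\!\rangle$ provably respect inclusion, union and concatenation of such sets.

Below, $u$ and $u'$ range over idle vertices. For a set $E$ of edges, let $P^E_{v,v'}$ be the set of nonempty paths from $v$ to $v'$ within $E$. We omit $E$ when it contains all edges. Put

$$\eta_v=\bigvee_u\langle\!\langle P_{v,u}\rangle\!\rangle\chi_u .$$

The next lemma says that, provably, Builder can always return to an idle position.

**Lemma 3.3.** $\vdash\chi_v\to\eta_v$ for every vertex $v$.

*Proof.* We begin with an observation.

$(*)$ Suppose that in some round from $v$, Challenger's strategy plays an action $a$ after which the next position must be idle. Then $\vdash\chi_v\to\eta_v$.

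Indeed, if $\chi_v\in s$, then $G_a(s)$ is a legal reply. It gives an edge $f$ to an idle vertex $u$. Some member of $U_s$ has an $a$-successor, and this successor contains $\chi_u$ by (2). So $\langle\!\langle\sigma_f\rangle\!\rangle\chi_u\in s$, and hence $\eta_v\in s$.

This settles the vertices that have no focus after step 1. For each task $d$, let $\beta_d$ be the disjunction of the formulas $\beta=\chi_v\wedge\chi_t\wedge\neg\eta_v$, over all $v$ and $t$ such that the focus at $v$ after step 1 is $(t,d)$. Each disjunct $\beta$ has two properties.

(a) If $d$ ends at $t$, then $\vdash\neg\beta$.

(b) If $d$ does not end at $t$, continues at $t$ by $b$ to $d'$, and $\langle b\rangle d'\in t$, then $\vdash\beta\to[b]\beta_{d'}$.

Property (a) follows from $(*)$. For (b), let Builder announce $(b,d')$. If Challenger answers with another action, then $\vdash\neg\beta$ by $(*)$. Otherwise let $\beta\in s$ and $sR_bs'$, and put $t'=s'\cap\Phi$. The reply $(G_b(s),t')$ gives an edge $f$ to a vertex $v'$ with focus $(t',d')$, and $\chi_{v'}\in s'$. If $\eta_{v'}\in s'$, then $\langle\!\langle\sigma_f\rangle\!\rangle\eta_{v'}\in s$. This gives $\eta_v\in s$, contrary to $\beta\in s$. So $\beta_{d'}\in s'$, proving (b).

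Consider a Kripke model in which the theorems (a) and (b) hold everywhere. Suppose some $\beta_d$ holds at a point, through a disjunct with atom $t$. Since $d\in t$, the formula $d$ holds there. Choose the point, the task and a witnessing computation so that this computation has the fewest actions.

The formula $\chi_t$ fixes the truth values of the tests and of the goal. So the computation contains an action, by (a). Its first action $b$ leads to a point where a task $d'$ has a witness with fewer actions. Here $d$ continues at $t$ by $b$ to $d'$, and $\langle b\rangle d'\in t$. By (b), $\beta_{d'}$ holds at the new point, contradicting minimality.

By PDL reasoning, $\vdash\neg\beta_d$ for all $d$. Thus $\vdash\chi_v\wedge\chi_t\to\eta_v$ whenever $(t,d)$ is the focus at $v$. Since $\vdash\chi_v\to\hat K\chi_t$, and $\chi_v$ and $\eta_v$ are subjective, S5 gives the lemma. ∎

**Proposition 3.3.** If Challenger wins, then $\vdash\neg\varphi_0$.

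*Proof.* Call a set $E$ of edges *viable* if there are formulas $\xi_u$, at least one of them consistent, such that

$$\vdash\xi_u\to\bigvee_{u'}\langle\!\langle P^E_{u,u'}\rangle\!\rangle\xi_{u'}\quad\text{for all idle }u. \tag{3}$$

Suppose $\varphi_0$ lies in a maximal consistent set $s$. Then $\Gamma(s)$ is a legal first move, and $\chi_{\Gamma(s)}$ is consistent. By Lemma 3.3 the set of all edges is viable. Choose a minimal viable set $E$, with formulas $\xi_u$. It is nonempty. Let $e:v_0\to v_1$ be an edge of $E$ of least tracking priority.

*Step 1: the edge $e$ can be repeated.* Let $P^e_{u,u'}$ consist of the paths in $P^E_{u,u'}$ that use $e$, and put

$$\zeta_u=\bigvee_{u'}\langle\!\langle P^e_{u,u'}\rangle\!\rangle\xi_{u'} .$$

Both $\langle\!\langle P^e_{u,u'}\rangle\!\rangle\xi_{u'}$ and $\langle\!\langle P^{E\setminus\{e\}}_{u,u'}\rangle\!\rangle\zeta_{u'}$ provably imply $\zeta_u$. So the formulas $\xi_u\wedge\neg\zeta_u$ satisfy (3) for $E\setminus\{e\}$. By minimality they are all inconsistent. That is, $\vdash\xi_u\to\zeta_u$.

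Let $F_u$ be the set of paths within $E$ that start with $e$ and end at $u$. Let $B_u$ be the set of possibly empty paths within $E$ from $u$ to $v_0$. Put

$$\varphi=\bigvee_u\langle\!\langle F_u\rangle\!\rangle\xi_u,\qquad L=\bigcup_uF_uB_u .$$

Since $P^e_{u,u'}\subseteq B_uF_{u'}$, we have $\vdash\xi_u\to\langle\!\langle B_u\rangle\!\rangle\varphi$. Hence $\varphi$ is consistent, and

$$\vdash\varphi\to\langle\!\langle L\rangle\!\rangle\varphi. \tag{4}$$

In particular $L$ is nonempty.

*Step 2: every repetition loses states.* Each path in $L$ is a loop at $v_0$ that starts with $e$ and visits an idle vertex. Reaching $v_0$ and repeating this loop gives a play won by Challenger. So the priority of $e$ is odd, say that of $\mathrm{ent}(j,q)$.

No edge of $E$ deletes any of the first $j$ members of the tracking list. For each vertex $v$ on a loop of $L$, we may therefore let $T_v$ be the set $H_j(q)$ stored at $v$. Every edge $f:v\to v'$ on these loops, with transfer graph $G$, satisfies $T_{v'}=G(T_v)$. Put

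$$\psi_v=\bigvee\{\chi_t:t\in\Gamma_v\setminus T_v,\ t\ne\dagger\},\qquad\psi=\psi_{v_0}.$$

An element outside $T_{v'}$ has all its predecessors outside $T_v$. Hence $\vdash\langle\sigma_f\rangle\psi_{v'}\to\psi_v$. Let $a$ and $G$ now be the action and transfer graph of $e$. PDL reasoning gives

$$\vdash\langle L\rangle\psi\to\psi,\qquad\vdash\langle L\rangle\psi\to\langle a\rangle\psi_{v_1}. \tag{5}$$

The event $\mathrm{ent}(j,q)$ provides $(t,t')\in G$ with $t\notin T_{v_0}$ and $t'\in T_{v_1}$. Here $t\ne\dagger$. Otherwise $\dagger$ would lie in $T_{v_1}$, and would stay in these sets around a loop back to $T_{v_0}$. By DET it follows that

$$\vdash\gamma_{a,G}\to\hat K(\psi\wedge\neg\langle a\rangle\psi_{v_1}).$$

All paths in the sets $F_u$ start with $e$, so $\vdash\varphi\to\gamma_{a,G}$. Together with (4) and (5), this yields

$$\vdash\varphi\to K(\langle L\rangle\psi\to\psi)\wedge\neg K(\psi\to\langle L\rangle\psi)\wedge\langle\!\langle L\rangle\!\rangle\varphi .$$

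Necessitation and FIN give $\vdash\neg\varphi$, contradicting Step 1. ∎

*Proof of Theorem 2.1.* A formula with a finite deterministic model is consistent, by Lemma 2.1. If it is consistent, Builder wins its game, by determinacy and Proposition 3.3. If Builder wins, it has a finite deterministic model, by Proposition 3.2. So these three conditions are equivalent. ∎

Lemma 2.1 only needs $U$ to be finite, which gives the following.

**Corollary 3.1.** A formula satisfiable on a deterministic map with a finite uncertainty set is satisfiable on a finite deterministic map.

## 4 Satisfiability: complexity and size of models

### 4.1 Lower bounds

We use two actions $a,b$, and the conjunct $\Box(\langle a\rangle\top\wedge\langle b\rangle\top)$. Each initial state then has a position after every action word, and we again call it a token. Further conjuncts can make a letter $p$

- *rigid*, by $\Box(p\to[a+b]p)\wedge\Box(\neg p\to[a+b]\neg p)$, or
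- *public*, by $\Box(Kp\vee K\neg p)$.

Let $x$ be a number written with $n$ rigid letters, the *address* of a token. Let $y$ be a number written with $n$ public letters. Comparisons of these numbers, and changes of $y$ by one, are expressed by formulas of size polynomial in $n$.

**Proposition 4.1.** With two actions, satisfiability over finite deterministic maps is 2EXPTIME-hard.

*Proof.* We use the equality of 2EXPTIME and alternating exponential space [15]. Take an alternating machine that uses at most $2^n$ cells on the given input, with $n$ polynomial in the input length. Assume that all its computations halt, and that every nonhalting configuration has two transitions.

A token with address $x$ stores the symbol in cell $x$. Public letters store the control state, the scanned symbol, a choice bit, and the head position $y$. The formula states under $K$ that these data describe the initial configuration. Under $\Box$ it states the following.

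- Some token has $x=y$, and every such token stores the scanned symbol.
- The control state is not rejecting.
- In a universal state, $a$ performs the first transition and $b$ the second. In an existential state, both perform the transition selected by the choice bit. In an accepting state, nothing changes.

Performing a transition means updating the control state and $y$, replacing the symbol of the tokens with $x=y$, and preserving the symbols of all other tokens. The formula has polynomial size.

In a model, induction on action words shows that each word determines a machine configuration, and that each token stores the correct symbol for its address. We obtain a computation tree with no rejecting configuration, so the machine accepts. Conversely, take the product of a finite accepting tree with the set of addresses, and put loops at the leaves. This is a finite deterministic model. ∎

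**Proposition 4.2.** There are formulas with two actions, of size polynomial in $n$, that have finite deterministic models, and all of whose deterministic models satisfy $|U|\ge2^{2^{2^n}-1}$.

*Proof.* We use two further letters $c$ and $r$. Put $D=2^{2^n}-1$ and $\mathit{end}=Kc\wedge\hat K(x=2^n-1)$. Besides the conjuncts above for the actions, $x$ and $y$, require

$$K\neg c,\qquad\Box\hat Kr,\qquad\Box(\neg r\to[a+b]\neg r).$$

Also require, under $\Box$, that $\neg\mathit{end}$ implies the following.

1. $\hat K(x=y)$, and either $y=0$ or $\hat K(x+1=y)$.
2. $x<y\to c$, and $x=y\to\neg c$.
3. Both actions flip $c$ if $x\le y$, and preserve it otherwise.
4. $\neg(\langle a\rangle r\wedge\langle b\rangle r)$.

Consider a word $w$ that is the first on its branch to satisfy $\mathit{end}$. The address $2^n-1$ is present, and every token has changed $c$ from false to true along $w$. A token with address $j>0$ can do so only when $y=j$, and then $j-1$ is present by (1). So all addresses are present.

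Along $w$, tokens with the same address agree on $c$. By (2) and (3), each step adds one to the number whose bit $j$ is the value of $c$ at address $j$. Hence $|w|=D$. So $\mathit{end}$ fails after every word shorter than $D$.

For each $w\in\{a,b\}^D$, some token satisfies $r$ after $w$, and hence after every prefix of $w$. Two different words cannot share this token, by (4) at their longest common prefix. Thus $|U|\ge2^D$.

For a model, take the states $(j,z,w)$ with $j<2^n$, $z\in\{a,b\}^D$ and $w\in\{a,b\}^{\le D}$. The initial states are those with $w$ empty. An action appends its letter to $w$ if $|w|<D$, and otherwise does nothing. Let $x=j$, let $c$ be bit $j$ of $|w|$, and let $r$ hold iff $w$ is a prefix of $z$. Let $y$ be the position of the lowest zero bit of $|w|$, or $0$ when $|w|=D$. ∎

### 4.2 Upper bounds

**Theorem 4.1.** Satisfiability of EPDL over finite deterministic maps is in 2EXPTIME, and it is 2EXPTIME-complete if $|\mathtt A|\ge2$. Every formula $\varphi_0$ satisfiable over these maps has such a model with

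$$|U|\le2^{2^{2^{\mathrm{poly}(|\varphi_0|)}}}.$$

*Proof.* Actions that do not occur in $\varphi_0$ can be ignored. Satisfiability is equivalent to a win for Builder, so Propositions 3.1 and 4.1 give the complexity. In Proposition 3.2, $|Q|$ is exponential and the strategy graph is doubly exponential. Hence $B$ is doubly exponential and $N$ is triply exponential. ∎

The theorem also gives a branching counterpart of the finite-domain result of [6], for one variable. A *product model* consists of a Kripke frame $(W,\{R_a\})$, not necessarily deterministic, a nonempty domain $D$, and a valuation on $W\times D$. Actions move the first coordinate, and $K$ quantifies over the second. This is one-variable first-order PDL with constant domains.

**Corollary 4.1.** Satisfiability in product models with finite $D$ is in 2EXPTIME.

*Proof.* We use the familiar encoding of branching by deterministic programs. Add an action $\mathit{next}$ and a letter $\mathit{real}$. Replace each $a$ by $a;\mathit{next}^*;?\mathit{real}$. Add conjuncts saying that all actions are always executable and that $\mathit{real}$ is public.

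Given a product model, we may take $W$ countable by keeping only witnessing paths for the diamond subformulas. Unravel it into a tree. List the $a$-successors of each node along $a;\mathit{next}^*$, padding with nodes where $\mathit{real}$ fails. The product of the new tree with $D$ is a deterministic model of the translation, with $|U|=|D|$. Corollary 3.1 gives a finite one.

Conversely, given a finite deterministic model of the translation, let $W$ be the set of action words and $D=U$. Evaluate letters at $(w,u)$ as at the state reached from $u$ by $w$. Let $R_a$ relate $w$ to each word $w\,a\,\mathit{next}^k$ after which $\mathit{real}$ holds. ∎

### 4.3 An extension for contingent planning

Feedback from a finite set $O$ of observations fits the present semantics. A deterministic action $a$ that also returns an observation is a family of actions $a_o$, for $o\in O$, of which at most one is executable at any state. Updating by $a_o$ discards the states that would have produced a different observation.

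To speak of conditional plans, we use the epistemic μ-calculus [12]. Its formulas are built from literals, $\top$, $\bot$ and variables using $\wedge,\vee,\langle a\rangle,[a],K,\hat K,\mu$ and $\nu$. They are interpreted on the Kripke structure of the pointed maps $(\mathcal M|^w,s)$. A finite conditional plan for reaching $g$ exists exactly when

$$\mu X.\Big(Kg\vee\bigvee_aK\big(\textstyle\bigvee_o\langle a_o\rangle\top\wedge\bigwedge_o[a_o]X\big)\Big)$$

holds.

Consider the graph of subformulas, with an extra edge from each variable to its binder. A formula is *alternation-free* if no strongly connected component of this graph contains both a $\mu$-binder and a $\nu$-binder. This fragment is closed under negation. It contains the displayed formula, and it expresses $\Box\theta$ as $\nu X.K(\theta\wedge\bigwedge_a[a]X)$. So it can also state that the actions $a_o$ exclude one another.

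**Theorem 4.2.** Satisfiability of alternation-free formulas over finite deterministic maps is in 2EXPTIME.

*Proof.* Call a subformula a *$\mu$-formula* if its component contains a $\mu$-binder. In the usual evaluation game [3], the verifier loses an infinite play exactly when it eventually visits only $\mu$-formulas. We replace the focus by the breakpoint construction of Miyano and Hayashi [9].

An atom $t$ now specifies:

- a valuation of the letters of $\varphi_0$, and a set of enabled actions;
- a set $F(t)$ of subformulas, with some of its $\mu$-formulas marked *pending*;
- a chosen disjunct for each disjunction;
- a set of subformulas $\hat K\theta$ for which $t$ is a *witness*.

We require that the literals in $F(t)$ are true, that $\bot\notin F(t)$, and that $a$ is enabled whenever $\langle a\rangle\theta\in F(t)$.

Within a nonempty set of atoms, *local moves* start from pairs $(t,\theta)$ with $\theta\in F(t)$. Staying at $t$, they lead to either conjunct, to the chosen disjunct, from a binder to its body, and from a variable to its binder. They also lead from $(t,K\theta)$ to every $(t',\theta)$, and from $(t,\hat K\theta)$ to every $(t',\theta)$ such that $t'$ is a witness for $\hat K\theta$.

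The set, together with $\dagger$, is a support if:

- each $\hat K\theta$ in some $F(t)$ has a witness;
- local moves stay within the sets $F(t)$;
- a $\mu$-formula reached by a local move from a pending pair is pending;
- no cycle of local moves consists only of $\mu$-formulas.

A support is idle if nothing in it is pending.

An $a$-graph sends $\dagger$, and the atoms in which $a$ is disabled, only to $\dagger$. Each of its other edges $(t,t')$ joins two atoms. If $\langle a\rangle\theta$ or $[a]\theta$ is in $F(t)$, then $\theta$ must be in $F(t')$. If that modal formula is pending and $\theta$ is a $\mu$-formula, then $\theta$ must be pending too. After an idle support, all $\mu$-formulas in all sets $F(t')$ must be pending.

Builder starts with a support in which some $F(t)$ contains $\varphi_0$. In each round Challenger picks an action enabled in some atom, and Builder picks a graph for it. The winning condition and the bounds of Proposition 3.1 are unchanged. We show that Builder wins iff $\varphi_0$ is satisfiable.

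If Builder wins, construct a finite deterministic map as in Proposition 3.2, without the queue. Every atom of the current support is occupied, so the chosen disjuncts and witnesses give the verifier a strategy that loses no finite play. Suppose an infinite play eventually visits only $\mu$-formulas. There is no local cycle of these, so the play performs infinitely many actions. Once it has left a sufficiently late idle support, its current formula is pending forever. Then no later support is idle, a contradiction.

Conversely, unfold a finite deterministic model into pairs $(i,w)$, where $i\in U$ and $w$ is executable at $i$. This preserves truth. Let the verifier's move at $\hat K\theta$ pass through a position shared by all tokens alive after $w$, and fix a positional strategy that wins from all her winning positions. It supplies the sets $F$, the disjuncts and the witnesses. Mark all $\mu$-formulas pending initially and after each idle support. Otherwise mark only those required by the rules above.

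Builder plays the supports and graphs traced by the tokens, with one extra token kept on $\dagger$. A local cycle of $\mu$-formulas would lift to a play lost by the verifier, so his moves are legal. Finitely many tokens use every edge of the flow, so the flow is accepted by Lemma 3.1. Suppose that along some infinite action word the supports were eventually never idle. Each level has finitely many pairs of a token and a subformula. König's lemma would then give an infinite play through $\mu$-formulas that follows the verifier's winning strategy, which is impossible. So Builder wins. ∎

## 5 Conclusions and future work

We have determined the EPDL theory of finite deterministic planning domains. Beyond the familiar axioms for knowledge, programs and determinism, it needs just one principle of descent. It is 2EXPTIME-complete for two or more actions, although a false planning principle may survive every test on domains with fewer than triply exponentially many initial states. Decidability extends to alternation-free statements about conditional plans.

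Our axiomatization covers EPDL only, and it would be natural to extend it to the fixpoint language of Section 4.3. Another question is whether arbitrary alternation remains decidable on these maps when $K$ is applied only to closed formulas. Each token would then have to satisfy its own parity condition, which neither the focus nor the breakpoint construction ensures. Finally, all our results concern one agent. Agents with nested information lead to populations of populations, for which the present game is not sufficient.
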